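\documentclass{svjour3}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Lower Bounds for Approximately Linearized Fixed Point Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The Number of Inexact Tangent and Adjoint Solves Needed by Deterministic Methods}
\institute{}
\maketitle

\begin{abstract}
Earlier work linearized an implicit flow solver using one inexact linear solve
per iteration, and observed that the tangent and adjoint sensitivities converge
with the nonlinear residual even when the two linear solvers are not dual. This
paper determines what can be guaranteed from such solves. Let the fixed point
iteration contract by a factor $\rho$ in some inner product norm, let the solves
have relative residual $\eta$, and let $\kappa_t$ and $\kappa_a$ be the condition
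numbers relating that norm to the tangent and adjoint residual norms. For $p$
design variables and $q$ objectives, the best deterministic method needs
\[
 (1+o(1))\,\frac{\min\{p\log\kappa_t,\;q\log\kappa_a\}}{\log(1/\eta)}\,
 \frac{\log(1/\epsilon)}{\log(1/\rho)}
\]
solves in the worst case to reach error $\epsilon$. Here the dimension is
unrestricted; $\rho$, $\eta$ and the number of matrix-vector products per solve
are fixed; and $\epsilon\to0$ is followed by $\kappa_t,\kappa_a\to\infty$. Thus
acceleration, sharing solves among right hand sides, and mixing the two modes do
not improve even the leading constant. An exactly solvable problem on a stretched
mesh shows the logarithmic loss for an ordinary relaxation solver.
\end{abstract}

\section{Introduction}
Gradient based design in computational fluid dynamics relies on a simple count.
The tangent mode costs about one flow solution per design variable, and the
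adjoint mode about one per objective. For contractive fixed point iterations
this count is supported by Griewank et al.\ \cite{Griewank} and Christianson
\cite{Christianson}. Giles \cite{Giles} and Nielsen et al.\ \cite{Nielsen}
realized it in flow codes by transposing the whole iteration, including its
inner relaxation. That transposition is laborious, and it is attractive to call
a library solver on the transposed system instead. Akbarzadeh et al.\
\cite{Akbarzadeh} study the inconsistency that arises when such solves are not
fully converged.

Padway and Mavriplis \cite{PM} analyzed iterations $u\mapsto u+AR(u)$ in which
the residual $R$ is linearized exactly and the operator $A$ approximately. They
concluded that the resulting error decays at the rate of the nonlinear residual.
Their analysis uses the same $A$ in the primal, tangent and adjoint problems.
Their quasi-Newton experiments go further: each linear system is solved
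independently to a tolerance as loose as $0.1$, and the same behavior is seen.
We ask how far their conclusion extends to this setting, allowing the sweeps to
be replaced by any deterministic algorithm that uses the same ingredients.

With the quantities in the abstract, which are defined in
Section~\ref{sec:back}, put
\begin{equation}\label{eq:m}
 m_t=\frac{\log(\kappa_t/\rho)}{\log(1/\eta)},\qquad
 m_a=\frac{\log(\kappa_a/\rho)}{\log(1/\eta)},\qquad
 n=\frac{T_t}{p\,m_t}+\frac{T_a}{q\,m_a},
\end{equation}
where $T_t$ counts solves with the quasi-Newton matrix $P$ and $T_a$ counts
solves with $P^T$. Fix $\gamma\in(0,1)$, and let $\kappa_t,\kappa_a$ be large in
terms of $\rho,\eta,\gamma$ and the number of products allowed per solve. We
prove that every deterministic algorithm has error at least
$\rho^{(1+\gamma)(n+1)}$ on some linear problem of sufficiently high dimension.
An error of order $\rho^{(1-\gamma)n}$ is attainable for every division of the
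work between the modes. The lower bound also holds when one of the two condition
numbers equals one. For a single objective and an iteration that contracts the
Euclidean residual norm, it follows that giving up the dual solver multiplies
the worst-case asymptotic cost of a gradient by a factor of order at least
$\min\{p,\log\cond(P)\}$. These results do not contradict the analysis in
\cite{PM}. They limit its extension to independent solves.

The upper bound combines known ideas. Sufficient inner tolerances go back to
work such as \cite{GolubOverton,Morini}, and the two modes are joined by the
adjoint correction of Pierce and Giles \cite{PierceGiles}. It is also known that
a preconditioner can behave very differently on the left and on the right
\cite{ManteuffelParter,MatalonSpillane}. Our contribution is the lower bound.
The closest results we know are those of G\"uttel and Nyman \cite{GN} and
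Derezi\'nski, Epperly and Meyer \cite{DEM}. The first is a sharp bound for one
algorithm, flexible GMRES, when the inner solver treats the system matrix itself
to a fixed residual tolerance. The second determines within a factor of about
four the number of products with a matrix and its transpose needed to solve one
system. It covers randomized algorithms, which we do not, but has no inner
solver. Neither gives the loss caused by an approximate Jacobian or the
dependence on $p$ and $q$.

We use the resisting oracle method of Nemirovsky and Yudin \cite{NY}, in which
the problem is built while the algorithm runs. The usual device of a chain of
hidden vectors yields the factor $m_t$ for one right hand side. Repeating it on
$p$ fixed chains does not yield $p\,m_t$, because one query can advance along
all of them. We instead measure progress by a $p\times p$ determinant, and place
the ill-conditioned parts of $P$ along singular vectors determined by the
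queries. The rank one updates of this determinant are modeled on the elementary
factors of Potapov \cite{Potapov}.

Section~\ref{sec:back} describes the solver and the model of computation, and
Section~\ref{sec:upper} derives the upper bound. Section~\ref{sec:constr}
constructs a hard tangent problem, which Section~\ref{sec:lower} couples to a
hard adjoint problem. Section~\ref{sec:example} treats the stretched mesh
example.

\section{Background and Model of Computation}\label{sec:back}
\subsection{Governing Equations}
Let $R(u,D)=0$ be a discretized steady problem with state $u\in\R^M$ and design
variables $D\in\R^p$, and let $L(u)\in\R^q$ be the objectives. At the solution
write
\[
 J=\frac{\partial R}{\partial u},\qquad B=-\frac{\partial R}{\partial D},\qquad
 G^T=\frac{\partial L}{\partial u}.
\]
The sensitivities form the $q\times p$ matrix
\begin{equation}
 S=\frac{dL}{dD}=G^TJ^{-1}B .
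\end{equation}
We work with the linear problem $R=Ju-BD$, $L=G^Tu$. Vector norms are Euclidean,
matrix norms are spectral, and the error of an estimate $\widehat S$ is
$\lVert\widehat S-S\rVert$. Arithmetic is exact.

\subsection{Steady-State Solver}
The quasi-Newton iteration is $u^{k+1}=u^k-P^{-1}R(u^k,D)$. In \cite{PM}, $P$ is
typically a first order Jacobian plus a pseudo-time term. Here $P$ is constant,
so the terms involving its derivative vanish. We assume that for some invertible
matrix $W$,
\begin{equation}\label{eq:class}
\begin{gathered}
 X=W(I-P^{-1}J)W^{-1},\qquad \norm X\le\rho<1,\\
 \cond(PW^{-1})\le\kappa_t,\qquad \cond(W)\le\kappa_a .
\end{gathered}
\end{equation}
Then $\cond(P)\le\kappa:=\kappa_t\kappa_a$, so an ill-conditioned $P$ forces at
least one of $\kappa_t,\kappa_a$ to be large. Contraction of the state in the
Euclidean norm, as in \cite{PM}, is the case $W=I$, $\kappa_a=1$. Contraction of
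the residual is the case $W=P$, $\kappa_t=1$. We fix the scale by
$\lVert P^{-1}\rVert\le\kappa$ and $\norm B,\norm G\le1$.

\subsection{Inexact Tangent and Adjoint Solves}
A \emph{solve} with $P$ takes a vector $z$ and returns some $w$ with
$\norm{z-Pw}\le\eta\norm z$. A solve with $P^T$ is defined in the same way. The
solvers may depend on the right hand side, as GMRES does, and need not be
related to each other. A problem satisfying the conditions above, together with
two such solvers, is called \emph{admissible}.

An algorithm is given $M,B,G$ and the scalar parameters, and learns about $P$
and $J$ only through calls. For a fixed integer $h\ge1$:
\begin{itemize}
\item a \emph{forward call} pays for one solve with $P$ and $h$ products of $P$
or $J$ with vectors;
\item a \emph{reverse call} pays for one solve with $P^T$ and $h$ products of
$P^T$ or $J^T$ with vectors.
\end{itemize}
These queries may be made in any order on arbitrary, adaptively chosen vectors.
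All other computation and storage is free. A run with $T_t$ forward and $T_a$
reverse calls has \emph{length} $n$, given by (\ref{eq:m}).

For a linear problem the sweeps of \cite{PM} take the following form, up to sign
conventions. For each column $b$ of $B$, the tangent sweep starts from $v=0$ and
repeats
\begin{equation}\label{eq:tan}
 Pw\approx b-Jv,\qquad v\leftarrow v+w .
\end{equation}
For each column $g$ of $G$, the adjoint sweep starts from $\psi=0$ and repeats
\begin{equation}\label{eq:adj}
 P^Tw\approx g-J^T\psi,\qquad \psi\leftarrow\psi+w .
\end{equation}
They return $G^Tv$ and $\psi^TB$, and use one call per column and iteration.

\subsection{Choice of Constants}
Fix $\rho,\eta,\gamma\in(0,1)$. Choose $\zeta\in(0,\gamma)$ so small that
$\rho_+=(1+\zeta)\rho$ and $\tau=\rho/(1+2\zeta)$ satisfy
\begin{equation}\label{eq:zeta}
 \rho_+\le\rho^{(1-\gamma)(1+\zeta)},\qquad
 (\eta^{2\zeta}\tau)^{(1+\zeta)^2}\ge\rho^{1+\gamma}.
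\end{equation}
This is possible because both inequalities are strict at $\zeta=0$. We call a
number $x$ \emph{large} if $x\ge(2h)^K$, where $K=K(\rho,\eta,\gamma)$ is chosen
so that every such $x$ satisfies
\begin{align}
 \left\lceil\frac{\log(2x/(\zeta\rho))}{\log(1/\eta)}\right\rceil
 &\le(1+\zeta)\frac{\log(x/\rho)}{\log(1/\eta)},\label{eq:large1}\\
 \log\frac x\rho&\le(1+\zeta)\log\frac{\zeta^3\eta(1-\eta)^2x}{8h^2}.
 \label{eq:large2}
\end{align}
Such a $K$ exists because both inequalities hold once $\zeta\log x$ exceeds a
constant multiple of $\log(2h)$. In particular, the number of products per solve
may grow like a small power of the condition numbers.

\section{Development of the Refined Tangent and Adjoint Sweeps}\label{sec:upper}
Let $\ell_t$ and $\ell_a$ be the left side of (\ref{eq:large1}) for $x=\kappa_t$
and $x=\kappa_a$. Replace the solve in (\ref{eq:tan}) by $\ell_t$ steps of
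iterative refinement. An iteration then takes $\ell_t$ calls, since it needs
$\ell_t-1$ products with $P$ and one with $J$. For the residual $z=b-Jv$ it
produces $w$ with $Pw=z-e$ and $\norm e\le\eta^{\ell_t}\norm z$.

Put $U=PW^{-1}$, so that $JP^{-1}=U(I-X)U^{-1}$. The next residual $z^+=z-Jw$
satisfies
\[
 U^{-1}z^+=XU^{-1}z+(I-X)U^{-1}e,
\]
and therefore
\[
 \lVert U^{-1}z^+\rVert\le(\rho+2\kappa_t\eta^{\ell_t})\lVert U^{-1}z\rVert
 \le\rho_+\lVert U^{-1}z\rVert .
\]
Since $J^TP^{-T}=W^T(I-X^T)W^{-T}$, the same argument applies to (\ref{eq:adj})
with $W^T,\kappa_a,\ell_a$ in place of $U,\kappa_t,\ell_t$.

Run $k_t=\lfloor T_t/(p\ell_t)\rfloor$ iterations for each column of $B$ and
$k_a=\lfloor T_a/(q\ell_a)\rfloor$ for each column of $G$. The results form
matrices $V$ and $\Psi$ with
\[
 \norm{B-JV}\le\sqrt p\,\kappa_t\rho_+^{k_t},\qquad
 \lVert G-J^T\Psi\rVert\le\sqrt q\,\kappa_a\rho_+^{k_a}.
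\]
The corrected estimate $\widehat S=G^TV+\Psi^T(B-JV)$ satisfies
\[
 S-\widehat S=(G-J^T\Psi)^TJ^{-1}(B-JV).
\]
Also $J^{-1}=P^{-1}U(I-X)^{-1}U^{-1}$ has norm at most $\kappa^2/(1-\rho)$. If
$\kappa_t$ and $\kappa_a$ are large, (\ref{eq:large1}) gives
$k_t+k_a\ge n/(1+\zeta)-2$. Using (\ref{eq:zeta}), we have proved the following.

\begin{proposition}\label{prop:upper}
For every admissible problem and all $T_t,T_a\ge0$, the refined sweeps give
\begin{equation}\label{eq:upper}
 \lVert\widehat S-S\rVert\le\frac{\sqrt{pq}\,\kappa^3}{1-\rho}\,\rho_+^{k_t+k_a}.
\end{equation}
If $\kappa_t$ and $\kappa_a$ are large, the right side is at most
$\sqrt{pq}\,\kappa^3\rho^{(1-\gamma)n-2}/(1-\rho)$.
\end{proposition}

\section{Development of the Worst-Case Tangent Problem}\label{sec:constr}
We now build matrices on a subspace $Z\subset\R^M$ that grows as queries arrive.
Assume for now that $\kappa_t$ is large, and set
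\begin{equation}\label{eq:par}
 s=\lceil h/\zeta\rceil,\qquad \alpha=\eta^{1/s},\qquad \xi=\zeta(1-\alpha),
 \qquad \delta=\frac{2}{\alpha\xi(1-\alpha)\kappa_t}.
\end{equation}
We have $\alpha\ge\eta^\zeta\ge\eta$ and
$1-\alpha\ge(1-\eta)/s\ge\zeta(1-\eta)/(2h)$. Hence (\ref{eq:large2}) gives
\begin{equation}\label{eq:delta}
 \log(\kappa_t/\rho)\le(1+\zeta)\log(1/\delta),
\end{equation}
and in particular $\delta<1$.

The idea is that a solve reduces the tangent residual by about $\eta$ in one of
$p$ directions. Once a direction has been reduced to about $\delta$, we attach a
small pivot of $P$ to it. The small residual then corresponds to a large error,
which $P-J$ feeds back as a new residual. The net reduction for all this work is
only about $\rho$.

\subsection{Extensions and Resets}
Let the $p+q$ columns of $B$ and $G$ be orthonormal. A \emph{new vector} is a
unit vector orthogonal to these columns, to all earlier new vectors, and to every
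vector submitted by the algorithm so far, including the one being processed.

The space $Z$ is spanned by the columns $b_1,\dots,b_p$ of $B$ and the new vectors
introduced below. We maintain operators $E,Y,\Delta$ on $Z$, and a
$p$-dimensional subspace $F\subset Z$ called the \emph{front}. For bookkeeping we
also maintain linear maps $a:Z\to Z$ and $\theta:Z\to\R^p$. Initially
\[
 E=Y=0,\qquad \Delta=I,\qquad F=Z,\qquad a(b_i)=b_i,\qquad \theta(b_i)=e_i .
\]
When $Z$ grows, $E$ and $Y$ are first extended by zero and $\Delta$ by the
identity. There are two operations, each performed along a unit vector $x\in F$.
We write $F\ominus x$ for the orthogonal complement of $x$ in $F$.

\medskip\noindent\emph{Extension.} Take a new vector $v$, add $\alpha vx^T$ to
$E$, and replace $F$ by $(F\ominus x)\oplus\R v$. Put
\[
 a(v)=\alpha a(x),\qquad \theta(v)=\alpha\theta(x).
\]

\noindent\emph{Reset.} Let $\sigma=\norm{a(x)}$. Take two new vectors, a
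\emph{sink} $y$ and a \emph{source} $f$. Add $\alpha yx^T$ to $E$ and $fy^T$ to
$Y$, set $\Delta y=\xi\sigma y$, and replace $F$ by $(F\ominus x)\oplus\R f$. Put
\[
 a(y)=\alpha a(x),\qquad \theta(y)=\alpha\theta(x),\qquad
 a(f)=f,\qquad \theta(f)=\frac{\alpha\tau}{\sigma}\,\theta(x).
\]

After every extension we apply the following rule: while the restriction $a|_F$
has a singular value below $\delta$, reset along a corresponding right singular
vector. Section~\ref{sec:count} shows that $\sigma>0$ and that this loop ends.
When all operations are finished we define
\begin{equation}\label{eq:mat}
 P_Z=(I-E)\Delta,\qquad J_Z=P_Z-\tau\xi Y,\qquad
 C_Z=\Delta^{-1}\sum_{i=0}^{s-1}E^i .
\end{equation}

Each later front lies in the span of the present front and later new vectors.
Consequently,
\begin{equation}\label{eq:stay}
 \text{if $z\in Z$ is orthogonal to $F$, it is orthogonal to every later front.}
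\end{equation}
Thus the vectors $x$ used in the operations are orthonormal, and
$\norm E\le\alpha$. Similarly $\norm Y\le1$. It follows that
\begin{equation}\label{eq:solver}
 \norm{I-P_ZC_Z}=\norm{E^s}\le\eta ,
\end{equation}
so $C_Z$ is a valid solver.

\subsection{Answering the Queries}\label{sec:answer}
We must apply the final matrices (\ref{eq:mat}) to a vector $z$ in the current
space $Z$ before the construction is finished.

The operators $E^T,Y,Y^T,\Delta$ and $\Delta^{-1}$ map the current $Z$ into
itself, and no later operation changes their action there. Hence $P_Z^Tz$,
$J_Z^Tz$ and the exact solution
$P_Z^{-T}z=\sum_{i\ge0}(E^T)^i\Delta^{-1}z$ are already determined.

To determine $Ez$, project $z$ on $F$. If the projection is nonzero, extend along
its direction. In either case $z$ is now orthogonal to the front, and by
(\ref{eq:stay}) all later additions to $E$ vanish on $z$. A product with $P_Z$ or
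$J_Z$ therefore takes at most one extension, and an application of $C_Z$ takes at
most $s-1$. The number $t$ of extensions caused by $T_t$ forward calls satisfies
\begin{equation}\label{eq:t}
 t\le(s+h)T_t\le(1+\zeta)sT_t,\qquad\text{so}\qquad
 \alpha^t\ge\eta^{(1+\zeta)T_t}.
\end{equation}

\subsection{Counting the Resets}\label{sec:count}
We claim that initially, and whenever the reset loop has ended:
\begin{enumerate}
\item[(i)] the singular values of $a|_F$ lie in $[\delta,1]$;
\item[(ii)] the vectors $a(y)$, over all sinks $y$, are orthogonal to each other
and to $a(F)$.
\end{enumerate}
Both statements hold at the start. An extension composes $a|_F$ with the map
from the new front to the old one that sends $v$ to $\alpha x$ and fixes
$F\ominus x$. This map has singular values $\alpha,1,\dots,1$. The singular values
of $a|_F$ therefore lie in $[\alpha\delta,1]$ afterwards, and the subspace $a(F)$
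is unchanged.

In a reset, $x$ is a right singular vector, so $a(x)$ is orthogonal to
$a(F\ominus x)$. It is orthogonal to the images of earlier sinks by (ii). The
vector $a(f)=f$ is orthogonal to all earlier values of $a$. Thus (ii) is
preserved, and one singular value $\sigma\in[\alpha\delta,\delta)$ is replaced by
$1$ while the others are unchanged. After at most $p$ resets (i) is restored,
which proves the claim.

Let $\operatorname{vol}(a)$ and $\operatorname{vol}(\theta)$ be the products of the
$p$ singular values of $a|_F$ and $\theta|_F$. Both start at $1$, and an extension
multiplies both by $\alpha$. A reset multiplies the first by $1/\sigma$ and the
second by $\alpha\tau/\sigma$. After $t$ extensions and $r$ resets we therefore
have
\begin{equation}\label{eq:vol}
 \alpha^t\delta^{-r}\le\operatorname{vol}(a)\le1,\qquad
 \frac{\operatorname{vol}(\theta)}{\operatorname{vol}(a)}=(\alpha\tau)^r .
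\end{equation}
The first relation, with (\ref{eq:t}) and (\ref{eq:delta}), gives
\begin{equation}\label{eq:r}
 r\le\frac{(1+\zeta)T_t\log(1/\eta)}{\log(1/\delta)}\le(1+\zeta)^2\frac{T_t}{m_t}.
\end{equation}
By the second, the map $\theta\circ(a|_F)^{-1}$ between $p$-dimensional spaces has
a singular value of at least $(\alpha\tau)^{r/p}$. Using (\ref{eq:r}),
$\alpha\ge\eta^{2\zeta}$ and (\ref{eq:zeta}), we find a unit vector $x_*\in F$ with
\begin{equation}\label{eq:xstar}
 \frac{\norm{\theta(x_*)}}{\norm{a(x_*)}}\ge(\alpha\tau)^{r/p}
 \ge\rho^{(1+\gamma)T_t/(pm_t)}.
\end{equation}
When the algorithm stops, we make one last reset along $x_*$ and call its sink
$y_*$. This reset has $\sigma\in[\delta,1]$. Since $a(x_*)\in a(F)$, the images
under $a$ of all sinks, including $y_*$, are still mutually orthogonal. The front
is not needed again.

\subsection{Conditioning, Contraction and the Undetermined Sensitivity}
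The eigenvalues of the symmetric operator $\Delta$ lie in $[\xi\alpha\delta,1]$.
By (\ref{eq:par}), the singular values of $P_Z$ lie in $[2/\kappa_t,2]$.

Let $\Pi$ be the orthogonal projector onto the span of the $b_i$ and the sources.
The definitions give
\begin{equation}\label{eq:ident}
 a\,(I-E^T)=\Pi,\qquad \theta\,(I-E^T-\tau\xi\Delta^{-1}Y^T)=B^T\quad\text{on }Z.
\end{equation}
To check these, note that both operators in parentheses fix $b_i$, send $v$ to
$v-\alpha x$, and send $y$ to $y-\alpha x$, where $x$ is the direction of the
operation concerned. The first fixes a source $f$, and the second sends it to
$f-(\tau/\sigma)y$.

Since $Y^T=Y^T\Pi$, the first identity gives
\[
 (I-P_Z^{-1}J_Z)^T=\tau\xi\,Y^T(I-E^T)^{-1}\Delta^{-1}=\tau\xi\,Y^Ta\,\Delta^{-1}.
\]
The map $a\Delta^{-1}$ sends the sinks to orthogonal vectors of norm $\alpha/\xi$.
On their orthogonal complement it equals $a$, whose norm is at most
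$1/(1-\alpha)$ by (\ref{eq:ident}). Hence
\begin{equation}\label{eq:contr}
 \lVert I-P_Z^{-1}J_Z\rVert\le\tau\xi\Big(\frac1\xi+\frac1{1-\alpha}\Big)
 =(1+\zeta)\tau .
\end{equation}
In particular $J_Z$ is invertible. The second identity in (\ref{eq:ident}) now
reads $B^TJ_Z^{-T}=\theta\Delta^{-1}$, and (\ref{eq:xstar}) yields
\begin{equation}\label{eq:signal}
 \lVert B^TJ_Z^{-T}y_*\rVert=\frac{\alpha\norm{\theta(x_*)}}{\xi\norm{a(x_*)}}
 \ge\frac\alpha\xi\,\rho^{(1+\gamma)T_t/(pm_t)}.
\end{equation}

For $\kappa_t=1$ we use the same $s,\alpha,\xi$ but make no resets, so that
$P_Z=J_Z=I-E$. Then $\operatorname{vol}(\theta)=\alpha^t$, and some unit vector
$x_*\in F$ has $\norm{\theta(x_*)}\ge\alpha^{t/p}$. We finish with an extension
along $x_*$ and call its new vector $y_*$. In this case $\eta^{m_t}=\rho$, so
(\ref{eq:t}), (\ref{eq:ident}) and $\zeta<\gamma$ give
\begin{equation}\label{eq:signal1}
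 \lVert B^TJ_Z^{-T}y_*\rVert\ge\alpha\,\eta^{(1+\zeta)T_t/p}
 \ge\alpha\,\rho^{(1+\gamma)T_t/(pm_t)}.
\end{equation}
We collect what has been proved.

\begin{proposition}\label{prop:half}
The construction answers $T_t$ forward calls on $Z$ consistently with
$P_Z,J_Z,C_Z$, and any number of reverse calls consistently with
$P_Z^T,J_Z^T,P_Z^{-T}$. The unit vector $y_*$ is orthogonal to every submitted
vector. Moreover:
\begin{enumerate}
\item[(a)] if $\kappa_t$ is large, the singular values of $P_Z$ lie in
$[2/\kappa_t,2]$, and (\ref{eq:contr}) and (\ref{eq:signal}) hold;
\item[(b)] if $\kappa_t=1$, then $J_Z=P_Z$, the singular values of $P_Z$ lie in
$[1-\alpha,2]$, and (\ref{eq:signal1}) holds.
\end{enumerate}
\end{proposition}

\section{General Lower Bound Proof for Combined Tangent and Adjoint Linearizations}
\label{sec:lower}
Suppose that each of $\kappa_t,\kappa_a$ is large or equal to one, and that at
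least one is large. Take a deterministic algorithm whose runs on admissible
problems have length at most $n$.

We run two copies of the construction. The first is as above. The second uses
$G,q,\kappa_a$ in place of $B,p,\kappa_t$, and its objects carry primes. The
spaces $Z$ and $Z'$ are orthogonal. On $\R^M=Z\oplus Z'\oplus(Z\oplus Z')^\perp$
define
\begin{equation}\label{eq:full}
 P=P_Z\oplus(P_Z')^T\oplus I,\qquad
 J^\pm=\big(J_Z\oplus(J_Z')^T\oplus I\big)\mp\tau\xi\,y_*'y_*^T .
\end{equation}
The solvers for $P$ and $P^T$ are the matrices
\[
 C_Z\oplus(P_Z')^{-T}\oplus I\qquad\text{and}\qquad P_Z^{-T}\oplus C_Z'\oplus I .
\]
Both meet the tolerance by (\ref{eq:solver}).

We first check that the algorithm cannot tell the two signs apart. A submitted
vector is orthogonal to all later new vectors, so its three components are known
when it is submitted. We answer on each component as in
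Section~\ref{sec:answer}. Forward calls cause extensions only in $Z$, and reverse
calls only in $Z'$. The rank one term in (\ref{eq:full}) and its transpose vanish
on every submitted vector, so the answers are correct for both signs. We stop
answering if a call would take the length above $n$. By (\ref{eq:t}) and
(\ref{eq:r}), the numbers of queries and new vectors are then bounded
independently of $M$, and all new vectors exist if $M$ is large enough.

Next we check admissibility, which also shows that the algorithm stops before we
refuse a call. Choose
\[
 W=\begin{cases}
 I\oplus(P_Z')^T\oplus I&\text{if $\kappa_t$ and $\kappa_a$ are large},\\
 I&\text{if }\kappa_a=1,\\
 P&\text{if }\kappa_t=1 .
 \end{cases}
\]
In the first case $PW^{-1}=P_Z\oplus I\oplus I$, and
Proposition~\ref{prop:half}(a) bounds both condition numbers. In the other two
cases, (\ref{eq:par}) for the copy with resets gives $2/\kappa\le1-\alpha$. All
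singular values of $P$ then lie in $[2/\kappa,2]$, which again gives both bounds.
In every case $\lVert P^{-1}\rVert\le\kappa$.

Each diagonal block of $X=WP^{-1}(P-J^\pm)W^{-1}$ is zero, or $I-P_Z^{-1}J_Z$, or
the transpose of $I-(P_Z')^{-1}J_Z'$. Its norm is at most $(1+\zeta)\tau$. In the
three cases, the one off-diagonal block is $\pm\tau\xi$ times
\[
 y_*'y_*^T,\qquad (P_Z')^{-T}y_*'y_*^T,\qquad y_*'y_*^TP_Z^{-1},
\]
respectively. The inverses here belong to a copy without resets, so this block
has norm at most $\tau\xi/(1-\alpha)=\zeta\tau$. Thus
$\norm X\le(1+2\zeta)\tau=\rho$, and both problems are admissible.

Finally, $J^\pm$ is block triangular, the columns of $B$ lie in $Z$, and those of
$G$ lie in $Z'$. The two sensitivity matrices are therefore
\[
 S^\pm=\pm\tau\xi\,\big(G^T(J_Z')^{-T}y_*'\big)\big(B^TJ_Z^{-T}y_*\big)^T .
\]
At least one factor obeys (\ref{eq:signal}), and the other obeys
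(\ref{eq:signal}) or (\ref{eq:signal1}). Since $\xi\le1$ and
$\tau\alpha^2\ge\tau\eta^{2\zeta}\ge\rho^{1+\gamma}$, we obtain
\[
 \lVert S^\pm\rVert\ge\tau\alpha^2\rho^{(1+\gamma)n}\ge\rho^{(1+\gamma)(n+1)}.
\]
The algorithm returns the same estimate for $S^+$ and $S^-=-S^+$, so its error on
one of them is at least $\lVert S^+\rVert$. This proves the main result.

\begin{proposition}\label{prop:lower}
Let $\rho,\eta,\gamma\in(0,1)$, and let $p,q,h$ be positive integers. Suppose that
each of $\kappa_t,\kappa_a$ equals one or is at least $(2h)^K$, where
$K=K(\rho,\eta,\gamma)$, and that they do not both equal one. Consider a
deterministic algorithm whose calls satisfy
\[
 \frac{T_t}{p\,m_t}+\frac{T_a}{q\,m_a}\le n
\]
on every admissible problem. In every sufficiently high dimension there is an
admissible problem, whose two solvers are fixed matrices, on which
\begin{equation}
 \lVert\widehat S-S\rVert\ge\rho^{(1+\gamma)(n+1)}.
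\end{equation}
\end{proposition}

Let $T(\epsilon)$ be the least total number of calls with which a deterministic
algorithm guarantees error at most $\epsilon$ in all dimensions. Put
\[
 k_\epsilon=\frac{\log(1/\epsilon)}{\log(1/\rho)},\qquad
 \mu=\min\{p\,m_t,\;q\,m_a\}.
\]
A run with $T$ calls has length at most $T/\mu$. Applying
Proposition~\ref{prop:lower}, and spending all calls in the cheaper mode in
Proposition~\ref{prop:upper}, gives the next statement. Its last part follows
from (\ref{eq:upper}), since $\ell_t/m_t$ and $\ell_a/m_a$ are bounded in terms of
$\rho,\eta,\gamma$.

\begin{corollary}\label{cor:cost}
Under the hypotheses of Proposition~\ref{prop:lower},
\[
 T(\epsilon)\ge\mu\Big(\frac{k_\epsilon}{1+\gamma}-1\Big)\qquad(0<\epsilon<1).
\]
If $\kappa_t$ and $\kappa_a$ are both large, then
$\limsup_{\epsilon\to0}T(\epsilon)/k_\epsilon\le\mu/(1-\gamma)$. If one of them
equals one, this upper limit is at most $C(\rho,\eta,\gamma)\,\mu$.
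\end{corollary}

Since $\gamma$ is arbitrary, this is the formula in the abstract, uniformly in
$p$ and $q$.

To compare with the primal residual, append to the hard problem a decoupled
unknown $u_0$ with residual $(1-\rho)u_0-1$ and entry $1$ in $P$ and $W$. At $D=0$,
starting from zero, the primal residual has norm $\lVert R^k\rVert=\rho^k$, and the
primal iterates reveal nothing about the other unknowns. A tangent method with
one call per column and iteration has length $k/m_t$.

\begin{corollary}\label{cor:rate}
Let $\kappa_t$ be large, and let $\kappa_a$ be large or equal to one. For each $k$
and each deterministic method using at most $pk$ forward calls and no reverse
calls, there is an admissible problem with $\lVert R^k\rVert=\rho^k$ on which the
error is at least
\[
 \rho^{1+\gamma}\,\lVert R^k\rVert^{(1+\gamma)/m_t}.
\]
The same holds for $qk$ reverse calls with the two modes exchanged.
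\end{corollary}

The reference value in \cite{PM} is the derivative of the solution process. With
exact solves this differs from $S$ by $G^T(I-P^{-1}J)^kJ^{-1}B$, whose norm is at
most $\kappa^3\rho^k/(1-\rho)$. If $m_t>1+\gamma$ and $k$ is large,
Corollary~\ref{cor:rate} therefore holds against that reference as well, up to a
factor of two.

Lastly, suppose that the forward solver is a matrix $C$ and that its exact dual
$C^T$ may be used as the reverse solver. Refinement with $C$ applies
$\bar C=C\sum_{i<\ell_t}(I-PC)^i$, and the same number of refinement steps with
$C^T$ applies $\bar C^T$. After $k$ iterations,
\[
 \Psi^TB=G^T\sum_{i<k}(I-\bar CJ)^i\bar CB=G^T\bar C\sum_{i<k}(I-J\bar C)^iB=G^TV,
\]
which is the duality used in \cite{Giles,Nielsen}. The adjoint then converges at
the tangent rate with $q\ell_t$ calls per iteration. We compare this with
Corollary~\ref{cor:cost} for $\kappa_t=1$.

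\begin{corollary}
Consider one objective and problems with $\lVert I-JP^{-1}\rVert\le\rho$ and
$\cond(P)\le\kappa$, where $\kappa$ is large. As $\epsilon\to0$, the optimal
deterministic worst-case cost of the gradient with independent solvers is
$\Theta(\min\{p,\log\kappa\}\,k_\epsilon)$ calls. With a linear forward solver and
its exact dual, $O(k_\epsilon)$ calls suffice. The constants depend only on
$\rho,\eta,\gamma$.
\end{corollary}

\section{Impact of Inexact Duality on Sensitivity Accuracy}\label{sec:example}
The problems above depend on the algorithm and on its budget. For the sweeps
(\ref{eq:tan}) and (\ref{eq:adj}), the logarithmic loss already occurs on one fixed
problem, with a symmetric $P$ and the same solver in both modes. Consider
\[
 -u''=0,\qquad u(0)=0,\qquad u(1)=D+c\,u'(0),\qquad L=u'(0),
\]
with $0<c<1$. Use linear elements with interior nodes $x_j=\beta^{M+1-j}$,
$j=1,\dots,M$, where $0<\beta<1$, and multiply the equations by
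$(1-\beta)\beta^M$. Let $P$ omit the dependence of the far boundary value on the
wall gradient. If $\Sigma$ is the shift with $\Sigma e_j=e_{j+1}$ and
$\Sigma e_M=0$, then
\begin{gather*}
 P=(I-\beta\Sigma)Q,\qquad Q=\operatorname{diag}(\beta^{j-1})\,(I-\beta\Sigma^T),\\
 J=P-c\,e_Me_1^T,\qquad b=\beta^Me_M,\qquad g=\beta^{-M}e_1 .
\end{gather*}
The factorization gives $e_M^TP^{-1}e_j=\beta^{1-j}$, and hence $S=1/(1-c)$. It also
shows that the entries of $P^{-1}e_1$ lie in $[0,1/(1-\beta)]$, so that
\[
 \lVert I-JP^{-1}\rVert\le c\sqrt M/(1-\beta).
\]

Applying $Q^{-1}$ is one sweep of successive over-relaxation toward the wall, with
parameter $1+\beta$ at all nodes but the first, where it is $1$. Each sweep
multiplies the linear residual by $I-PQ^{-1}=\beta\Sigma$. The solver starts from
zero and sweeps until the tolerance is met. In this section, let $s$ be the least
integer with $\beta^s\le\eta$, and put $m=\lceil M/s\rceil$.

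\subsection{Results for the Primal and Tangent Problems}
From a zero initial state the residual is a multiple of $e_M$, for which one sweep
is exact. Each outer iteration multiplies that residual by $c$. After $k$
iterations, the tangent sweep and the exact derivative of the solution process
both give
\[
 \frac{1-c^k}{1-c}.
\]

\subsection{Results for the Adjoint Problem}
Apart from the factor $\beta^{-M}$, the adjoint residual starts at $e_1$. Suppose
that it equals $\beta^{j-1}e_j$. If $j+s\le M$, the solver makes $s$ sweeps and its
output has last entry zero. Nothing is added to the sensitivity, and the new
residual is $\beta^{j+s-1}e_{j+s}$. If $j+s>M$, the solve is exact and its output
has last entry $1$. The sensitivity increases by $1$ and the new residual is
$ce_1$. This cycle takes $m$ iterations and then repeats, scaled by $c$. After $k$
iterations the adjoint sweep therefore gives
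\[
 \frac{1-c^{\lfloor k/m\rfloor}}{1-c}.
\]
For fixed $\beta$ the factorization gives $\log\cond(P)=M\log(1/\beta)+O(1)$. When
$\eta=\beta^s$, the delay is thus $m=\log\cond(P)/\log(1/\eta)+O(1)$.

As an instance, take mesh growth ratio $1/\beta=1.2$ and $M=78$, so that the first
spacing is about $7\times10^{-7}$. Let $\eta=0.1$ and $c=0.01$. Then
$\lVert I-JP^{-1}\rVert<0.53$, $s=13$ and $m=6$. After six iterations, the relative
primal residual and the relative tangent error are $10^{-12}$. The relative
adjoint error is $10^{-2}$, although every linear solve met its tolerance.

\section{Conclusion and Future Work}
We asked what a contraction factor and a linear tolerance guarantee about the
sensitivities of an implicit solver. For deterministic algorithms, unrestricted
dimension and large condition numbers, each further factor $\rho$ of accuracy
costs about $p\,m_t$ forward solves or $q\,m_a$ reverse solves in the worst case.
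Iterative refinement inside the sweeps of \cite{PM} attains this, and no other use
of the same information improves the leading constant. Particular problems can be
much easier. If the iteration contracts both the state and the residual in the
Euclidean norm, Proposition~\ref{prop:upper} applies with $W=P$ to the tangent and
with $W=I$ to the adjoint, and neither mode loses a logarithm.

The model counts calls rather than the work inside a solver, and it excludes
methods that read matrix entries. Our construction adapts to the queries, so it
leaves open whether randomization can reduce the product $p\,m_t$. The exact
constant also remains open when the cheaper mode has condition number one.

\end{document}
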